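# Exact conditional logistic inference for repeated binary outcomes in experimental studies with arbitrary non-compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a causal model for a binary outcome recorded before and after a randomized experiment with non-compliance, in which every subject has an unrestricted latent intercept. The corrected conditional logistic estimators available for this model rest on approximations. Their consistency is guaranteed only when the compliance types that receive the same treatment react to it in the same way. We remove this restriction, and we allow missing responses and any finite set of arms, treatments and compliance types. For effects that are constant over $S$ covariate strata, we give a necessary and sufficient rank condition for generic identification up to finitely many values. At most one further stratum gives uniqueness. In particular, a two-arm study need not exclude defiers: three strata generically identify the causal effect on compliers, in closed form, and two do not. We also derive the semiparametric efficiency bound and a two-step estimator that attains it with no model for compliance and no smoothness assumption.

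## 1 Introduction

Conditional logistic regression eliminates subject-specific effects from before–after binary data by conditioning on the sum of the two responses (Breslow and Day, 1980). Non-compliance interferes with this device, because subjects with the same assigned and received treatment may belong to different latent subpopulations.

Bartolucci (2007, 2010) analyzed the problem for two-arm studies with compliers and never-takers. He showed that the conditional method recovers the effect of the treatment on compliers and that of the control on never-takers. It misses the differential effect $\beta$ of the control on compliers, and hence the causal effect $\delta$. His two-step correction comes from a Taylor expansion and is consistent when $\beta=0$. Bartolucci and Farcomeni (2013) added always-takers and proved consistency when two such differential effects vanish. These works exclude defiers and do not establish efficiency.

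Our first aim is to determine when the effects are identified exactly. In the designs just mentioned, it suffices to combine conditioning with the subtraction argument of Imbens and Rubin (1997) and the weights of Abadie (2003). We record this as Theorem 1 and claim no novelty for those ideas. The argument needs the incidence vectors of the compliance types to be linearly independent. This is the usual limit for identifying all type-specific means without restrictions on outcomes (Heckman and Pinto, 2018; Goff, 2024).

Our main identification result, Theorem 2, goes past that limit. With $S$ strata, the criterion is that every set $B$ of incidence vectors, of rank $r(B)$, satisfy
$$(S+1)\,|B|\le 2S\,r(B).$$
For $S=1$ this is linear independence. For large $S$ it allows $|B|=2r(B)-1$, which is exactly enough for defiers.

The closest result we know is that of Jiang, Ding and Geng (2016). They drop the exclusion restriction and assume that the outcome distribution of each principal stratum is the same in several trials. Without monotonicity, they show that three trials are necessary and obtain local identification under a Jacobian condition. We share their idea of exploiting variation in the mixing weights, but the models are not nested. We keep the exclusion restriction, let outcome levels vary freely across strata, and obtain global identification and a criterion for every design. Algebraically, ours is a tensor decomposition with one known factor; see Domanov and De Lathauwer (2013) for general uniqueness conditions. Our use of matroid union to compute generic ranks follows Lovász and Yemini (1982).

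Our second aim is optimal estimation. We find all the moment conditions of the model, in the spirit of functional differencing (Bonhomme, 2012). We then combine them through a growing set of instruments, as in Chamberlain (1987) and Donald, Imbens and Newey (2003). Theorem 3 shows that the resulting estimator is efficient.

Section 2 presents the model, Section 3 treats identification and Section 4 treats estimation. Section 5 applies the results to specific designs and Section 6 discusses their limits. The longer proofs are in the Appendix.

## 2 The causal model

Let $Y_1,Y_2$ be the binary responses before and after treatment, and let $R_1,R_2$ indicate whether they are observed. Put $Y_h^*=Y_h$ if $R_h=1$ and $Y_h^*=*$ otherwise. Let $V$ be a vector of covariates, $Z$ the assigned arm and $X$ the treatment received; $Z$ and $X$ take finitely many values. We observe $n$ independent copies of $O=(V,Y_1^*,Z,X,Y_2^*)$.

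The latent compliance type $C$ belongs to a known set of maps from arms to treatments. A *class* is a pair $l=(c,x)$ such that type $c$ receives $x$ in some arm. A *cell* is a pair $j=(z,x)$ such that some type receives $x$ in arm $z$. There are $L$ classes and $J$ cells. The $J\times L$ incidence matrix $A$ has columns $a_l$ and entries
$$A_{(z,x'),(c,x)}=1\{x'=x=c(z)\}.$$
It is block diagonal, with one block for each treatment.

Let $U$ represent unobserved covariates. We assume the following.

- **A1.** Given $(U,V,C)$, $Y_1$ and $R_1$ are independent, with success probabilities $\operatorname{expit}\lambda$ and $\rho$.
- **A2.** $P(Z=z\mid U,V,C,Y_1,R_1)=e(z\mid V,Y_1^*)$, a known function bounded away from zero.
- **A3.** $X=C(Z)$.
- **A4.** Given $(U,V,C,Y_1,R_1,Z)$, $Y_2$ and $R_2$ are independent, and $R_2$ has success probability $\sigma_X$.
- **A5.** Given the same variables, $Y_2$ has success probability $\operatorname{expit}\{\lambda+t_{CX}(V)\}$, where $t_l(v)=w_l(v)^\top\theta$ for known functions $w_l$.

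Here $\lambda\in\mathbb R$ and $\rho,\sigma_x\in(0,1]$ are unknown functions of $(U,V,C)$. The law of $(U,V,C)$, called the *latent law*, is unrestricted. We may therefore take $U=(\lambda,\rho,(\sigma_x))$, with $x$ ranging over the treatments that type $C$ can receive. In the *complete-data model*, $\rho=\sigma_x=1$ and $U=\lambda$. Our results cover both this and the *missing-data model*.

The true parameter is $\theta_0$. The causal log-odds ratio of $x$ against $x'$ for type $c$ is $t_{cx}(v)-t_{cx'}(v)$.

Bartolucci's model has two arms, never-takers ($c=0$), compliers ($c=1$) and
$$t_{cx}(v)=a(v,x)^\top\alpha+c(1-x)\,b(v)^\top\beta .$$
There $\lambda$ and $\rho$ do not depend on $C$, but this is no restriction because $U$ can be enlarged to include $C$.

For the impossibility and optimality statements only, we use a nondegeneracy condition.

- **R.** For almost every $v$, each type has positive probability given $V=v$, and $U$ has a Lebesgue density given $(V,C)$. In the complete-data model, the values $t_{cx}(v)$ for the treatments of any one type are distinct.

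## 3 Identification by the conditional logistic method

Let $f_{cx}(y\mid u,v)$ be the probability of $y=(y_1,y_2)$ as a value of $(Y_1^*,Y_2^*)$ for a subject of type $c$ given treatment $x$. It is the product of the laws specified in A1 and in A4–A5. Define
$$F_{cx}(y\mid v)=E[1\{C=c\}f_{cx}(y\mid U,v)\mid V=v].$$
For $j=(z,x)$, the observed law is
$$P(j,y\mid v)=e(z\mid v,y_1)\sum_lA_{jl}F_l(y\mid v).\tag{1}$$

Let $d(y)$ indicate that $y$ is $(0,1)$ or $(1,0)$, and put $D=d(Y_1^*,Y_2^*)$. A product containing a zero factor $d(y)$ or $D$ is read as zero. By A5,
$$f_l(0,1\mid u,v)=e^{t_l(v)}f_l(1,0\mid u,v).\tag{2}$$
Write $p_l(v)=\operatorname{expit}t_l(v)$ and $m_l(v)=F_l(0,1\mid v)+F_l(1,0\mid v)$. Then $F_l(0,1\mid v)=p_l(v)m_l(v)$.

Define the observable vector $W=(W^0;W^1)\in\mathbb R^{2J}$ by
$$W_j^0=\frac{D\,1\{(Z,X)=j\}}{e(Z\mid V,Y_1^*)},\qquad W_j^1=Y_2W_j^0 .$$
Equations (1) and (2) give the exact identity
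$$\mu(v):=E[W\mid V=v]=M(p(v))\,m(v),\qquad M(p)=\begin{pmatrix}A\\ A\operatorname{diag}(p)\end{pmatrix}.\tag{3}$$
The same calculation shows that $E[W\mid U,V,C]$ lies in the range of $M(p(V))$.

### 3.1 Linearly independent classes

Suppose that $A$ has a left inverse $A^+$. Let $\kappa$ be the column of $A^+$ indexed by $(Z,X)$, divided by $e(Z\mid V,Y_1^*)$. With $P_n$ denoting the sample mean, define the weighted conditional log-likelihood
$$\Lambda_n(\theta)=P_n\Big[D\sum_l\kappa_l\big\{Y_2\,w_l^\top\theta-\log(1+e^{w_l^\top\theta})\big\}\Big].$$

**Theorem 1.** *Suppose that $A$ has full column rank and $E|w_l(V)|^2<\infty$ for all $l$. Then $\theta_0$ is identified if and only if $\sum_lE[m_lw_lw_l^\top]$ is positive definite. In that case, a maximizer of $\Lambda_n$ over a compact set with $\theta_0$ in its interior is $\sqrt n$-consistent.*

*Proof.* By (3), $E[D\kappa_l\mid V]=m_l$ and $E[DY_2\kappa_l\mid V]=p_lm_l$. Hence
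$$E\Lambda_n(\theta)=\sum_lE\big[m_l\{p_l\,w_l^\top\theta-\log(1+e^{w_l^\top\theta})\}\big],$$
with $p_l$ evaluated at $\theta_0$. This function is concave and stationary at $\theta_0$, and its Hessian is negative definite under the stated condition. The summands of $\Lambda_n$ are Lipschitz in $\theta$ with a square-integrable constant, so Theorems 5.7 and 5.23 of van der Vaart (1998) apply.

If instead the matrix annihilates some $h\ne0$, then $w_l(V)^\top h=0$ almost surely where the type of $l$ has positive probability. So $\theta_0+h$ gives the same observed law. ∎

### 3.2 Arbitrary classes

When the columns of $A$ are dependent, we compare covariate strata. Let $V\in\{1,\dots,S\}$, each value having positive probability, and let $t_l=\theta_l$ be free parameters that do not depend on $v$. This is the specification used in the simulations and the application of Bartolucci (2007). The distribution of types, intercepts and response probabilities may change freely with $v$.

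By (3), the data determine
$$\Phi_S(p,m)=\big(M(p)m(1),\dots,M(p)m(S)\big).$$
Write $r(B)$ for the rank of $(a_l)_{l\in B}$, and consider the condition
$$\mathrm H_S:\qquad (S+1)|B|\le 2S\,r(B)\quad\text{for every set $B$ of classes.}$$
It can be checked within each treatment separately. The *identified set* consists of the values of $\theta$ that reproduce the observed law for some latent law.

**Theorem 2.** *There is a Lebesgue null set, depending only on $A$ and $S$, such that the following statements hold whenever the true $(p,m)\in\mathbb R^{L(S+1)}$ lies outside it.*

*(a) If $\mathrm H_S$ holds, the identified set is finite.*

*(b) Suppose that $\mathrm H_S$ holds and that, for each treatment, either it has at most $S$ classes or its classes satisfy $\mathrm H_{S-1}$. Then the identified set is $\{\theta_0\}$.*

*(c) If $\mathrm H_S$ fails and R holds, the identified set contains a nonconstant curve through $\theta_0$.*

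The proof is in Appendix A2. Part (c) concerns the whole observed law, including concordant and incomplete responses, so no other method can avoid it. Excluding a null set is meaningful, because the values of $(p,m)$ attainable under R form an open set (Lemma 2).

Some finite $S$ satisfies $\mathrm H_S$ exactly when $|B|\le2r(B)-1$ for every nonempty $B$. The least such value is
$$S^*=\max_{B\neq\emptyset}\Big\lceil\frac{|B|}{2r(B)-|B|}\Big\rceil ,$$
and $S^*+1$ strata always give generic point identification. For general $V$ and constant effects, parts (a) and (b) apply to any partition into $S$ strata, since (3) can be averaged within each stratum.

## 4 Exactly corrected conditional logistic estimator

We return to general $V$ and $w_l$.

### 4.1 The estimator

The estimator uses two kinds of moment function. For the first, write $M=M(p)$ and set
$$Q(p)=\det(M^\top M)\,I-M\operatorname{adj}(M^\top M)M^\top,\qquad \psi(O;\theta)=Q(p(V;\theta))\,W .$$
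The matrix $Q$ is polynomial in $p$ and satisfies $QM=0$. When $M$ has full column rank, $Q$ is a positive multiple of the orthogonal projector onto the complement of its range.

For the second, let $\Gamma$ be the space of arrays $\gamma_j(y)$ such that
$$\sum_jA_{jl}\gamma_j(y)=g_l(y_1)\ \text{ for some functions } g_l,\qquad\sum_xg_{cx}=0\ \text{ for each } c .$$
Let $\xi(O)$ have components $\gamma_{(Z,X)}(Y_1^*,Y_2^*)/e(Z\mid V,Y_1^*)$, with $\gamma$ running over a basis of $\Gamma$. In Bartolucci's design these are the balance conditions
$$1\{Y_1^*=y_1\}\Big\{\frac{Z}{e(1\mid V,Y_1^*)}-\frac{1-Z}{e(0\mid V,Y_1^*)}\Big\}.$$

Put $\zeta=(\psi;\xi)$. The law of $Y_1^*$ under $f_{cx}$ does not depend on $x$. Together with the remark after (3), this gives
$$E_\theta[\zeta(O;\theta)\mid U,V,C]=0\quad\text{for every }\theta.\tag{4}$$

Fix functions $b_1,b_2,\dots$ of $V$, bounded by one, whose span is dense in $L^2(P_V)$. Indicators of boxes with rational vertices serve for every $P_V$. Let $k_n=\lceil\log n\rceil$, and let $\Xi(O;\theta)$ stack the vectors $b_k(V)\zeta(O;\theta)$ for $k\le k_n$. The two steps are as follows.

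1. *Preliminary estimation.* Let $\tilde\theta$ minimize $\sum_k4^{-k}|P_n[b_k\psi(\theta)]|^2$ over a compact set $\Theta$. Under Theorem 1, one may maximize $\Lambda_n$ instead.
2. *Correction.* Evaluate $\hat G=P_n\partial_\theta\Xi$ and $\hat\Omega=P_n\Xi\Xi^\top$ at $\tilde\theta$, and set
$$\hat K=\hat G^\top(\hat\Omega+k_n^{-1}I)^{-1},\qquad\hat\theta=\tilde\theta-(\hat K\hat G)^{-1}\hat K\,P_n\Xi(\tilde\theta).$$

### 4.2 Asymptotic properties

We use three conditions.

- **C1.** $E|w_l(V)|^2<\infty$ for all $l$, $\theta_0$ is interior to $\Theta$, and $M(p(V;\theta))$ has full column rank almost surely for each $\theta\in\Theta$.
- **C2.** The only $\theta\in\Theta$ with $\mu(V)\in\operatorname{range}M(p(V;\theta))$ almost surely is $\theta_0$.
- **C3.** At $\theta_0$, the only $h$ with $\sum_lm_lp_l(1-p_l)(w_l^\top h)\,(0;a_l)\in\operatorname{range}M(p)$ almost surely is $h=0$.

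They hold under the identification condition of Theorem 1, as one sees by applying $A^+$ to both halves of each vector. They also hold in the setting of Theorem 2(b), provided that $\Theta$ has $\theta_0$ in its interior and avoids the null set where $M(p)$ is rank deficient. Indeed, Appendix A2 proves uniqueness without sign restrictions on $m$, and it proves that the differential of $\Phi_S$ is injective.

At $\theta_0$, define $G(V)=E[\partial_\theta\zeta\mid V]$, $\Omega(V)=E[\zeta\zeta^\top\mid V]$ and
$$\mathcal I=E\big[G(V)^\top\Omega(V)^+G(V)\big],$$
where $\Omega^+$ is the Moore–Penrose inverse.

**Theorem 3.** *Assume A1–A5 and C1–C3.*

*(a) The matrix $\mathcal I$ is finite and positive definite, $\hat K\hat G\to\mathcal I$ in probability, and*
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathcal I^{-1}).$$

*(b) If R also holds, then $\mathcal I^{-1}$ is the semiparametric efficiency bound for $\theta$, and $\hat\theta$ is regular and efficient.*

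The proof is in Appendix A3. Causal contrasts are linear in $\theta$, so the theorem also provides their estimators and standard errors.

## 5 Application to specific designs

### 5.1 Compliers and never-takers

Here $A$ is invertible, so Theorems 1 and 3 apply for every value of $\beta$. Suppose that the effects and the assignment probabilities $e_0,e_1$ are constant, and let $n_{y_1zxy_2}$ denote the observed counts. When the ratios below are positive, the unconstrained maximizer of $\Lambda_n$ gives
$$\tilde\delta=\log\frac{n_{0111}}{n_{1110}}-\log\frac{n_{0001}/e_0-n_{0101}/e_1}{n_{1000}/e_0-n_{1100}/e_1}.$$

The bias removed in this way can be arbitrarily large. Take no covariates, complete data, $\lambda=0$ and equally frequent types. Give never-takers $t=0$, and give compliers $t=\beta$ under both treatments, so that $\delta=0$. With $p=\operatorname{expit}\beta$, the discordant odds in the control arm are $(1+2p)/(3-2p)$. The two-step estimator of $\delta$ in Bartolucci (2007) therefore converges to
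$$\beta-2\log\frac{1+2p}{3-2p}.$$
This is about $0.50$ at $\beta=\log9$, and it diverges as $\beta\to\infty$.

Adding always-takers leaves $A$ invertible, so the same theorems cover the design of Bartolucci and Farcomeni (2013).

### 5.2 Studies with defiers

With all four types, each treatment has three classes, with incidence vectors $(1,1)$, $(1,0)$ and $(0,1)$ over the arms. Thus $S^*=3$, and Theorem 2(b) applies at $S=3$.

The solution is explicit. For $x=0$, index never-takers, compliers and defiers by $\mathrm n,\mathrm c,\mathrm d$. Let $\mu_z^h\in\mathbb R^3$ list $E[W^h_{(z,0)}\mid V=v]$ over the three strata. Equation (3) reads
$$\begin{aligned}\mu_0^0&=m_{\mathrm n}+m_{\mathrm c},&\mu_0^1&=p_{\mathrm n}m_{\mathrm n}+p_{\mathrm c}m_{\mathrm c},\\ \mu_1^0&=m_{\mathrm n}+m_{\mathrm d},&\mu_1^1&=p_{\mathrm n}m_{\mathrm n}+p_{\mathrm d}m_{\mathrm d}.\end{aligned}$$
Suppose that $m_{\mathrm n},m_{\mathrm c},m_{\mathrm d}$ are linearly independent and $p_{\mathrm n}\ne p_{\mathrm d}$. Then $\mu_1^0$ and $\mu_1^1$ span the same plane as $m_{\mathrm n}$ and $m_{\mathrm d}$. Modulo this plane, $\mu_0^0$ equals $m_{\mathrm c}$ and $\mu_0^1$ equals $p_{\mathrm c}m_{\mathrm c}$. Hence
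$$p_{\mathrm c}=\frac{\det(\mu_0^1,\mu_1^0,\mu_1^1)}{\det(\mu_0^0,\mu_1^0,\mu_1^1)}.$$
For $x=1$, interchange the arms and replace never-takers by always-takers. The difference between the two logits is $\delta$. The effect on defiers follows by symmetry.

With one or two strata and under R, $\delta$ itself is generically unidentified; see the end of Appendix A2.

### 5.3 Three arms

Consider a control arm without access to the treatment and two arms that encourage it in different ways, with all four possible types. The treated classes have incidence vectors $(0,1,0)$, $(0,0,1)$ and $(0,1,1)$, which require three strata. The four untreated classes have rank three and any three of them are independent, so they satisfy $\mathrm H_2$. Three strata are thus generically necessary and sufficient for point identification.

If access is instead unrestricted in all three arms, each of the two treatments has seven classes of rank three. No finite number of strata then suffices generically.

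## 6 Discussion

The effects in the before–after model can be estimated consistently and efficiently without approximating the conditional likelihood. When the effects are stable across strata, monotonicity can also be dropped in two-arm studies.

The results have some limits. For a general design, Theorem 2 does not decide whether the finite identified set at $S=S^*$ is a single point. The theorem is also generic. For example, the determinant formula degenerates when defiers are absent, and a design known to have no defiers should be analyzed without them. In the complete-data model, the optimality claim excludes zero causal effects through condition R, although Theorem 3(a) remains valid there. Finally, the asymptotic results are pointwise and assume known assignment probabilities. We have not studied finite-sample performance.

## Appendix

### A1: Two lemmas on the latent law

**Lemma 1.** *Assume R. Fix $c$ and a value $v$ at which R holds. An array $\phi_x(y)$ satisfies*
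$$\sum_{x,y}\phi_x(y)f_{cx}(y\mid U,v)=0\tag{5}$$
*almost surely given $(V,C)=(v,c)$ if and only if*
$$\phi_x(y)=k_x\,d(y)(y_2-p_{cx})+g_x(y_1),\qquad\sum_xg_x=0,\tag{6}$$
*for some numbers $k_x$ and functions $g_x$.*

*Proof.* Sufficiency follows from (2) and the common law of $Y_1^*$. Conversely, the left side of (5) is analytic in $u$ and vanishes on a set of positive measure, so it vanishes identically. Put $\omega=e^\lambda$ and $o_x=e^{t_{cx}}$.

In the complete-data model, set $g_x(y_1)=\phi_x(y_1,y_1)$ and $\chi_x=\phi_x-g_x$. Multiplying (5) by $1+\omega$ gives
$$\sum_xg_x(0)+\omega\sum_xg_x(1)+\sum_x\{\chi_x(1,0)+o_x\chi_x(0,1)\}\frac{\omega}{1+o_x\omega}=0 .$$
The poles are distinct, so all coefficients vanish. This is (6).

In the missing-data model, set $g_x(y_1)=\phi_x(y_1,*)$ and $\chi_x=\phi_x-g_x$. The identity is polynomial in $(\rho,\sigma)$, so it extends to the closed unit cube. Setting every $\sigma_x=0$ and varying $(\lambda,\rho)$ gives $\sum_xg_x=0$. Now set one $\sigma_x=1$ and the others to zero. The choices $\rho=0$ and $\rho=1$ give, for all $\omega>0$,
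$$\chi_x(*,0)+o_x\omega\,\chi_x(*,1)=0,$$
$$\chi_x(0,0)+\omega\{\chi_x(1,0)+o_x\chi_x(0,1)\}+o_x\omega^2\chi_x(1,1)=0 .$$
Again (6) follows. ∎

**Lemma 2.** *Assume R in the setting of Section 3.2. Every $(\tilde p,\tilde m)$ sufficiently close to $(p,m)$ arises from a latent law satisfying R. If $\Phi_S(\tilde p,\tilde m)=\Phi_S(p,m)$, this law can be chosen to leave the observed law unchanged.*

*Proof.* Fix $v$ and $c$. Let $\nu=P(C=c,U\in\cdot\mid V=v)$, and regard $f(u;p)=(f_{cx}(y\mid u,v))_{x,y}$ as a vector.

Let $\mathcal E(p)$ be the orthogonal complement of the arrays (6). It consists of the arrays that satisfy the ratio constraints (2) and whose $y_1$-margin does not depend on $x$. Its dimension does not depend on $p$, because $\phi$ determines $k$ and $g$ in (6).

The matrix
$$T(\tilde p)=\int f(u;\tilde p)f(u;\tilde p)^\top d\nu(u)$$
has range contained in $\mathcal E(\tilde p)$. Lemma 1 gives equality at $p$. Since rank is lower semicontinuous, equality holds near $p$, and $T(\tilde p)^+$ is continuous there.

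Modify each table $F_l$ of type $c$ by setting
$$\tilde F_l(0,1)=\tilde p_l\tilde m_l(v),\qquad\tilde F_l(1,0)=(1-\tilde p_l)\tilde m_l(v).$$
Make the opposite changes at $(0,0)$ and $(1,1)$, respectively, so that the $y_1$-margin is preserved. Leave the other entries as they are. Then
$$\Delta=\tilde F-\int f(u;\tilde p)\,d\nu(u)$$
belongs to $\mathcal E(\tilde p)$ and tends to zero as $(\tilde p,\tilde m)\to(p,m)$. As $f$ is bounded,
$$d\tilde\nu=\{1+f(u;\tilde p)^\top T(\tilde p)^+\Delta\}\,d\nu$$
is eventually a positive measure equivalent to $\nu$. It satisfies $\int f(u;\tilde p)\,d\tilde\nu=\tilde F$, and so it has the same mass as $\nu$. Doing this for all $v$ and $c$ defines the latent law.

If $\Phi_S$ is unchanged, then $\sum_lA_{jl}(\tilde F_l-F_l)$ vanishes at the discordant entries. It therefore vanishes at the concordant entries, whose changes are opposite. By (1), the observed law is unchanged. ∎

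### A2: Proof of Theorem 2

We use the matroid union theorem (Schrijver, 2003, Chapter 42). For a finite family $E$ of vectors with rank function $r$, the largest union of $q$ linearly independent subfamilies has size
$$\min_{F\subseteq E}\{|E\setminus F|+q\,r(F)\}.\tag{7}$$
We also use standard facts on semialgebraic sets (Bochnak, Coste and Roy, 1998, Chapter 2). Their images are semialgebraic and have no larger dimension, and injective semialgebraic maps preserve dimension. A semialgebraic set with empty interior is null, and a discrete one is finite.

*Step 1: a generic rank bound.* Fix a set $B$ of classes, and list the vectors $a_l$ with those in $B$ repeated twice. The minimum in (7) can be taken over sets containing all or none of the copies of each vector. For $q=2$ it therefore equals
$$L+\min_F\{|B\setminus F|+2r(F)-|F|\},\tag{8}$$
where $F$ ranges over sets of classes.

Attach a separate number $\pi$ to each copy, and form the vector $(a_l;\pi a_l)$. Choose $\pi=0$ on one of the two independent subfamilies and $\pi=1$ on the other, taking the subfamilies disjoint. This produces as many independent vectors as (8). Hence a minor of that order is a nonzero polynomial in the attached numbers.

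Take the numbers attached to the first copies to be $p_l$. All the vectors then lie in
$$\operatorname{range}M(p)+\operatorname{span}\{(0;a_l):l\in B\}.$$
So this space has dimension at least (8) for all $p$ outside a proper algebraic set. Taking $B=\emptyset$ shows that $M(p)$ is generically injective whenever $|F|\le2r(F)$ for all $F$.

Now assume $\mathrm H_S$, so that $2r(F)-|F|\ge|F|/S$. Let $\bar a_l$ be the image of $(0;a_l)$ in the quotient by $\operatorname{range}M(p)$. For generic $p$ and every $B$,
$$\operatorname{rank}(\bar a_l:l\in B)\ \ge\ \min_F\{|B\setminus F|+|F|/S\}\ \ge\ |B|/S.\tag{9}$$

*Step 2: part (a).* Fix such a $p$. By (9) and (7) with $q=S$, the $\bar a_l$ can be partitioned into $S$ independent subfamilies. Let $m_l=(m_l(1),\dots,m_l(S))$ be the $v$th unit vector when $l$ belongs to the $v$th subfamily. The tensors $\bar a_l\otimes m_l$ are then independent.

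A direction $(\dot p,\dot m)$ is annihilated by the differential of $\Phi_S$ exactly when
$$M(p)\dot m(v)+\sum_l\dot p_l\,m_l(v)\,(0;a_l)=0\quad\text{for all }v.\tag{10}$$
Passing to the quotient gives $\sum_l\dot p_l\,\bar a_l\otimes m_l=0$. Thus $\dot p=0$, and then $\dot m=0$. The differential is therefore injective at one point of $\mathbb R^N$, where $N=L(S+1)$, and hence outside a proper algebraic set $\Sigma$.

The set $\Phi_S(\Sigma)$ has dimension less than $N$. Its preimage has empty interior, since otherwise a ball outside $\Sigma$ would be mapped injectively into it. The preimage is therefore null. For $(p,m)$ outside it, the fiber of $\Phi_S$ avoids $\Sigma$, so it is discrete and hence finite. Every observationally equivalent parameter gives a point of this fiber, which proves (a).

*Step 3: part (b).* Equation (3) splits across treatments, so we may consider one block of $A$ at a time. For generic $p$,
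$$\operatorname{range}M(p)\subseteq\operatorname{range}M(\tilde p)\quad\Longrightarrow\quad\tilde p=p.\tag{11}$$
Indeed, $M(p)$ is injective, so the two ranges are equal. Subtracting corresponding columns gives $(\tilde p_l-p_l)\bar a_l=0$, and $\bar a_l\ne0$ by (9).

Suppose that the block has at most $S$ classes. Generically, $m(1),\dots,m(S)$ span the whole space. Any alternative solution then satisfies the inclusion in (11), so $\tilde p=p$.

Suppose instead that the block satisfies $\mathrm H_{S-1}$. By Step 2, the first $S-1$ strata generically leave finitely many candidates $\tilde p$. For each $\tilde p\ne p$, (11) shows that
$$\{m(S):M(p)m(S)\in\operatorname{range}M(\tilde p)\}$$
is a proper subspace. The set of $(p,m)$ admitting an alternative is semialgebraic, and Fubini's theorem shows that it is null.

*Step 4: part (c).* Let $B$ be a minimal set violating $\mathrm H_S$. Singletons do not violate it, so $|B|\ge2$. Every nonempty proper subset $F$ satisfies $|F|\le2r(F)-1$. Removing one element from $B$ therefore shows that $|B|\le2r(B)$. By Step 1 applied to these classes, the columns of $M(p)$ indexed by $B$ are generically independent.

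Hold the parameters outside $B$ fixed. The remaining $(S+1)|B|$ parameters contribute to $\Phi_S$ through a polynomial map into a space of the smaller dimension $2S\,r(B)$. Outside a proper algebraic set, this map has locally constant rank. Its fiber through the true point is then locally a manifold of positive dimension.

Along a nonconstant short curve in this fiber, $p$ cannot be constant, because independence of the columns would force $m$ to be constant too. By Lemma 2, the nearby points of the curve are observationally equivalent to the truth. This proves (c). ∎

For the last claim of Section 5.2, take $B$ to be the three untreated classes and $S\le2$. The quotient for this block is one-dimensional, and each $\bar a_l$ is generically nonzero by (9) applied with $\mathrm H_3$. By (10), the tangent directions $\dot p$ of the fiber are the solutions of $\sum_l\dot p_l\bar a_lm_l=0$ in $\mathbb R^S$. Generically $m_{\mathrm c}\in\operatorname{span}(m_{\mathrm n},m_{\mathrm d})$, so some solution has $\dot p_{\mathrm c}\ne0$. The treated classes are held fixed, and hence $\delta$ varies along the fiber.

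### A3: Proof of Theorem 3

Write $|w|=\max_l|w_l(V)|$. Uniformly in $\theta$, the function $\zeta$ and its first two derivatives are bounded by constant multiples of $1$, $|w|$ and $|w|^2$.

*Step 1: the preliminary estimator.* Let $\Psi=(2^{-k}b_k\psi)_{k\ge1}$, regarded as an element of $\ell^2$. At each $\theta$, $\|P_n\Psi-E\Psi\|=O_p(n^{-1/2})$. The derivative bound and compactness give uniform convergence on $\Theta$. By C1, C2 and the density of the span of the $b_k$, $E\Psi(\theta)$ vanishes only at $\theta_0$. Hence $\tilde\theta$ is consistent.

Differentiating $QM=0$ gives
$$E[\partial_\theta\psi\mid V]\,h=-Q(p)\sum_lm_lp_l(1-p_l)(w_l^\top h)(0;a_l).\tag{12}$$
By C3, $E\partial_\theta\Psi(\theta_0)$ is injective. Taylor's formula and the definition of $\tilde\theta$ give
$$\big\|\{E\partial_\theta\Psi(\theta_0)+o_p(1)\}(\tilde\theta-\theta_0)\big\|\le2\|P_n\Psi(\theta_0)\|.$$
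Thus $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

*Step 2: the projected score.* With the latent law fixed, the observed score for $\theta$ is
$$s=E\big[R_2\{Y_2-\operatorname{expit}(\lambda+t_{CX})\}\,w_{CX}\mid O\big]\in L^2 .$$
Differentiating the finite sum (4) gives $E[\zeta s^\top\mid V]=-G(V)$.

Let $\mathcal M_0$ be the space of square-integrable functions of the form $k(V)^\top\zeta(O;\theta_0)$. Conditional least squares gives the orthogonal projection onto $\mathcal M_0$. The projection of $s$ is
$$s^*=-G(V)^\top\Omega(V)^+\zeta,\qquad\text{with}\quad E[s^*s^{*\top}]=E[s^*s^\top]=\mathcal I .$$
If $h^\top s^*=0$, then $G(V)h=0$, so $h=0$ by (12) and C3. Thus $\mathcal I$ is finite and positive definite.

Since $\zeta$ is bounded, truncating $k(V)$ and then approximating it in $L^2(P_V)$ shows that the components of the $b_k\zeta$ span a dense subspace of $\mathcal M_0$.

*Step 3: part (a).* At $\theta_0$, put
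$$G_n=E\partial_\theta\Xi=-E[\Xi s^\top],\qquad\Omega_n=E[\Xi\Xi^\top],\qquad K_n=G_n^\top(\Omega_n+k_n^{-1}I)^{-1}.$$
The matrix $K_n$ minimizes $E|s^*+K\Xi|^2+|K|^2/k_n$, where $|K|$ is the Frobenius norm. Compare it with a fixed matrix, padded with zeros, that approximates $s^*$ to a given accuracy. This shows that
$$-K_n\Xi\to s^*\ \text{ in }L^2,\qquad\text{and hence}\qquad K_nG_n\to\mathcal I.\tag{13}$$

Write $\tilde O_p$ for $O_p$ up to powers of $\log n$. Chebyshev's inequality, Step 1 and the derivative bounds show that $P_n\Xi(\theta_0)$, $\hat G-G_n$ and $\hat\Omega-\Omega_n$ are $\tilde O_p(n^{-1/2})$. Both regularized inverses have operator norm at most $k_n$, so $\hat K-K_n=\tilde O_p(n^{-1/2})$. In particular, $\hat K\hat G\to\mathcal I$ in probability. Moreover,
$$P_n\Xi(\tilde\theta)=P_n\Xi(\theta_0)+\hat G(\tilde\theta-\theta_0)+\tilde O_p(n^{-1}).$$
Substituting in the definition of $\hat\theta$ gives
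$$\hat\theta-\theta_0=-(\hat K\hat G)^{-1}\{K_nP_n\Xi(\theta_0)+\tilde O_p(n^{-1})\}.$$
The variable $K_n\Xi+s^*$ has mean zero, and its variance vanishes by (13). Therefore
$$\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}\sqrt n\,P_ns^*+o_p(1),\tag{14}$$
which proves (a).

*Step 4: part (b).* Multiplying the latent law by $1+\varepsilon h(U,V,C)$, for bounded centered $h$, gives a submodel with observed score $E[h\mid O]$. Every nuisance score is of this form with $h\in L^2$. The orthogonal complement of the nuisance tangent space among centered functions is therefore
$$\mathcal M=\{\varphi\in L^2:E[\varphi\mid U,V,C]=0\}.$$
By (4), $\mathcal M_0\subseteq\mathcal M$. We prove the reverse inclusion.

Take $\varphi\in\mathcal M$, fix $v$ outside a null set, and put $\varphi_j(y)=e(z\mid v,y_1)\varphi(v,j,y)$ for $j=(z,x)$. Lemma 1, applied to each type, gives
$$\sum_jA_{jl}\varphi_j(y)=k_l\,d(y)(y_2-p_l)+g_l(y_1),\qquad\sum_xg_{cx}=0 .$$
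Define $\gamma_j(y)=\varphi_j(y)$ when $d(y)=0$, and $\gamma_j(y)=\varphi_j(y_1,y_1)$ when $d(y)=1$. Then $\gamma\in\Gamma$.

The remainder is supported on the two discordant configurations, so
$$\varphi_j(y)-\gamma_j(y)=d(y)(\eta_j^0+y_2\eta_j^1)$$
for some $\eta=(\eta^0;\eta^1)$. It satisfies $a_l^\top\eta^0=-k_lp_l$ and $a_l^\top\eta^1=k_l$. Hence $\eta^\top M(p)=0$, and $\eta\in\operatorname{range}Q(p)$ by C1.

At this $v$, the function $\varphi$ is thus a linear combination of the components of $\xi$ and $\psi$. So it equals its conditional least squares projection, and $\varphi\in\mathcal M_0$.

It follows that $s^*$ is the efficient score and $\mathcal I^{-1}s^*$ is the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemmas 25.23 and 25.25). Hence (14) proves (b). ∎
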